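# FINITE LENGTH WITHOUT A POTENTIAL: A THREE-POINT CRITERION FOR MONOTONE EQUILIBRIUM SYSTEMS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of the solutions of
$$\langle \dot u(t)-f(t),y-u(t)\rangle+F(u(t),y)\ge 0,\qquad \forall y\in K,$$
where $K\subset\mathbb R^d$ is closed and convex and $F$ is a monotone bifunction satisfying the usual assumptions. When $f=0$ and $F$ derives from a convex potential, bounded trajectories have finite length by a theorem of Manselli and Pucci. We replace the potential by an inequality on triples of points, with a parameter $\kappa<1$, which every 3-monotone bifunction satisfies. Under this condition we prove
$$\int_0^T\|\dot u\|\,dt\le C\Big(\|u(T)-u(0)\|+\int_0^T\|f\|\,dt\Big),$$
with $C$ depending only on $d$ and $\kappa$. The same estimate holds for inexact proximal sequences with arbitrary steps. If equilibria exist, there is a Lipschitz Lyapunov function that decreases, along unperturbed orbits, by at least the distance travelled. The condition is also necessary: a maximal monotone operator on $\mathbb R^d$ satisfies it for some $\kappa<1$ exactly when its trajectories obey a length bound that is uniform over Euclidean metrics and constant right-hand sides. For fixed $d$, the growth of the best such bound as $\kappa\to1$ is found up to a logarithm. Finally, a positive, locally integrable, vanishing Tikhonov control gives finite length for all solvable finite-dimensional 3-monotone problems if and only if it is integrable.

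*Mathematics Subject Classification.* 47H05, 34G25, 37N40, 90C33.

*Key words and phrases.* 3-monotone bifunction, finite length, self-contracted curve, proximal algorithm, Tikhonov regularization.

## 1. Introduction

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set and $F:K\times K\to\mathbb R$ a monotone bifunction. The equilibria of $F$ are the points $x\in K$ with $F(x,\cdot)\ge0$ on $K$. They are the rest points of the system
$$\langle\dot u(t),y-u(t)\rangle+F(u(t),y)\ge0,\qquad\forall y\in K. \tag{DEP}$$

Balhag, Chbani and Riahi [3] added a Tikhonov term $\varepsilon(t)u(t)$ to this system. They showed that every vanishing nonintegrable control selects the equilibrium of least norm when $F$ is *3-monotone*, that is,
$$F(x,y)+F(y,z)+F(z,x)\le0,\qquad\forall x,y,z\in K.$$
Cominetti, Peypouquet and Sorin [8] had proved this for $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex, and had shown that monotonicity alone is not enough. So an inequality on triples can do the work of a potential. We ask whether it also gives the strongest general convergence property of convex gradient systems in finite dimension, the finite length of their trajectories.

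For gradient systems this property is due to Manselli and Pucci [16]. The trajectories are *self-contracted* [13]: the distance to any later point of the curve is nonincreasing. Bounded self-contracted curves and sequences in $\mathbb R^d$ have finite length [11], also for non-Euclidean norms [18] and under a small relaxation of the definition [12]. The constants must grow with $d$ [14], and in infinite dimension even strong convergence can fail [1].

Self-contractedness comes from the convex sublevel sets of the potential, and a 3-monotone bifunction supplies no such sets. Without a potential, finite length is classical under strong monotonicity, or when the equilibrium set has an interior point [6]. For 3-monotone or angle-bounded operators [2, 7] we know of no earlier general result. Some hypothesis beyond convergence is needed. The planar field $x\mapsto ix+|x|^2x$ is strictly monotone and demipositive, but its nonconstant trajectories have speed of order $t^{-1/2}$.

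In Section 2 we introduce a three-point condition $(T_\kappa)$, which is 3-monotonicity for $\kappa=0$ and monotonicity for $\kappa=1$. For $\kappa<1$ we write $\Gamma=1/(1-\kappa)$. This class contains slowly decaying logarithmic spirals, so its trajectories need not be self-contracted. Section 3 gives the substitute, valid in every Hilbert space: under $(T_\kappa)$, the diameter of a proximal sequence is at most $46\Gamma$ times the distance between its endpoints.

Section 4 contains the main result. In $\mathbb R^d$ and under $(T_\kappa)$, Theorem 4.3 bounds the length of every trajectory or proximal sequence by a constant times the sum of its chord and the total mass of the perturbation. This is a maximal $L^1$-regularity estimate, whose constant depends only on $d$ and $\kappa$. When equilibria exist, Theorem 4.4 turns it into a Lipschitz Lyapunov function.

Sections 5 and 6 show that $(T_\kappa)$ is the exact condition. For a maximal monotone operator $A$ on $\mathbb R^d$, let $\mathcal L(A)$ be the supremum of the ratio of length to initial distance from equilibrium, over all trajectories, Euclidean metrics and constant right-hand sides. By Theorem 6.3, $\mathcal L(A)$ is finite if and only if $(T_\kappa)$ holds for some $\kappa<1$. For the least such $\kappa$,
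$$\frac{\Gamma}{10}-1\ \le\ \mathcal L(A)\ \le\ c^{\,d}\,\Gamma\log(2\Gamma),$$
where $c$ is an absolute constant. For gradient flows, the bound in [14, 16] is $2^{O(d\log d)}$. We recall an informal announcement by S. Bubeck and coauthors of exponential bounds for self-contracted curves, and we claim no priority for that case.

In the last section we return to the systems of [3]. In finite dimension and under $(T_\kappa)$, integrable controls preserve finite length. Every vanishing nonintegrable control destroys it for some convex function on the plane.

Several tools are borrowed. The use of mean width comes from [16], and the cone criterion and the relaxed self-contractedness in Lemma 5.2 come from [11, 12]. Section 3 doubles the time index as in [10, 15], but runs the two copies of the orbit at different speeds. The example of Section 7 adapts the Tikhonov paths of infinite length in [5, 19].

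## 2. Resolvents and a three-point condition for monotone bifunctions

We assume that:

- $(H_1)$ $F(x,x)=0$ for all $x\in K$;
- $(H_2)$ $F(x,y)+F(y,x)\le0$ for all $x,y\in K$;
- $(H_3)$ each $F(\cdot,y)$ is upper semicontinuous on segments;
- $(H_4)$ each $F(x,\cdot)$ is convex and lower semicontinuous.

Set $A^Fx=\{g:\ F(x,y)\ge\langle g,y-x\rangle\ \forall y\in K\}$ for $x\in K$, and $A^Fx=\emptyset$ otherwise. This operator is monotone, and $I+\lambda A^F$ is onto for every $\lambda>0$ [3, Lemma 2.1]. Hence it is maximal monotone. Its zeros are the equilibria of $F$, and (DEP) reads $\dot u+A^Fu\ni0$.

We therefore work with an arbitrary maximal monotone operator $A$, and write $J_\lambda=(I+\lambda A)^{-1}$ and $S=A^{-1}(0)$. The following facts are classical; see [6, Chapters II and III] and [9].

**(F1)** $J_\lambda$ is nonexpansive. If $S\neq\emptyset$, then $J_\lambda x\to P_Sx$ as $\lambda\to\infty$.

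**(F2)** If the interior of a closed ball $B$ meets $\operatorname{dom}A$, then $A+N_B$ is maximal monotone and onto.

**(F3)** Let $H=\mathbb R^d$, $f\in L^1(0,T;H)$ and $x_0\in\overline{\operatorname{dom}A}$. Then $\dot u+Au\ni f$, $u(0)=x_0$, has a unique absolutely continuous solution. It is the uniform limit, as $m\to\infty$, of the step functions given by
$$x_k=J_{T/m}\Big(x_{k-1}+\int_{(k-1)T/m}^{kT/m}f\Big).$$

**(F4)** For $f=0$, the distance between two solutions is nonincreasing. If $u(0)\in\operatorname{dom}A$, then $\mu(t)=\min\{\|g\|:g\in Au(t)\}$ is finite, nonincreasing and right-continuous, and equals $\|\dot u(t)\|$ almost everywhere.

**Definition 2.1.** For three pairs $(x_i,g_i)$ in the graph of $A$, indexed by $\mathbb Z/3\mathbb Z$, put
$$\Sigma^{\pm}=\sum_i\langle g_i,x_{i\pm1}-x_i\rangle .$$
Given $\kappa\in[0,1]$, we say that $A$ satisfies $(T_\kappa)$ if $\Sigma^++\kappa\Sigma^-\le0$ for all such triples.

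From now on $\kappa<1$ and $\Gamma=1/(1-\kappa)$. An equivalent form of $(T_\kappa)$ is
$$\Sigma^+\le(\Gamma-1)\mathcal E,\qquad \mathcal E:=-\Sigma^+-\Sigma^-=\sum_i\langle g_{i+1}-g_i,x_{i+1}-x_i\rangle\ge0. \tag{1}$$

**Remark 1.** The condition weakens as $\kappa$ increases, and it is preserved by sums. If $F$ is 3-monotone, then $A^F$ satisfies $(T_0)$, because $\langle g,y-x\rangle\le F(x,y)$ for $g\in A^Fx$.

An operator is $\sigma$-angle-bounded [2, 7] if
$$\langle g_1-g_3,x_2-x_1\rangle\le\sigma\langle g_2-g_3,x_2-x_3\rangle$$
for all triples. This says that $\Sigma^+\le(\sigma-1)\langle g_2-g_3,x_2-x_3\rangle$, so (1) holds with $\Gamma=\max(\sigma,1)$.

A *proximal sequence* is a finite sequence $x_0,\dots,x_m$ with $x_0\in H$ and $x_k=J_{\lambda_k}x_{k-1}$, where the $\lambda_k>0$ are arbitrary. Then $g_k=(x_{k-1}-x_k)/\lambda_k\in Ax_k$, and
$$\tfrac12\|x_k-y\|^2-\tfrac12\|x_{k-1}-y\|^2\le\lambda_k\langle g_k,y-x_k\rangle,\qquad\forall y\in H. \tag{2}$$

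The next lemma attaches to such a sequence an equilibrium at its own scale. It uses only maximal monotonicity.

**Lemma 2.2.** *Let $x_0,\dots,x_m$ be a proximal sequence with $m\ge1$, and let $R>\max_k\|x_k-x_0\|$. There are $z$ and $v\in Az$ such that $\langle v,x_k-z\rangle\ge0$ for all $k$, and*
$$R\ge\|x_0-z\|\ge\|x_1-z\|\ge\dots\ge\|x_m-z\|.$$

*Proof.* Let $B$ be the closed ball of centre $x_0$ and radius $R$. Its interior contains $x_1\in\operatorname{dom}A$. By (F2) there are $z\in B$ and $v\in Az$ with $\langle v,y-z\rangle\ge0$ for all $y\in B$. Monotonicity gives $\langle g_k,z-x_k\rangle\le\langle v,z-x_k\rangle\le0$. Now use (2). ∎

## 3. A no-return inequality for proximal sequences

In this section $H$ is any real Hilbert space.

**Theorem 3.1.** *If $A$ satisfies $(T_\kappa)$, then every proximal sequence satisfies*
$$\operatorname{diam}\{x_0,\dots,x_m\}\le46\,\Gamma\,\|x_0-x_m\|.$$

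*Proof.* Let $m\ge1$ and let $\Delta$ be the diameter. Assume first that $\kappa\ge\frac12$. Fix $R>\Delta$ and $\delta>\|x_0-x_m\|$, and take $(z,v)$ from Lemma 2.2. Put
$$N_k=\tfrac12\|x_k-z\|^2,\qquad t_k=\lambda_1+\dots+\lambda_k,\qquad T=t_m,\qquad\gamma=\frac{5R\delta}{(1-\kappa)T}.$$
If $y$ is $z$ or one of the $x_k$, it lies within distance $R$ of both $x_0$ and $x_m$. Hence
$$\big|\tfrac12\|y-x_0\|^2-\tfrac12\|y-x_m\|^2\big|\le R\delta. \tag{3}$$
In particular the nonincreasing sequence $(N_k)$ varies by at most $R\delta$.

**Step 1. A maximum principle.** Let $k,l\ge1$. Apply $(T_\kappa)$ to $(x_k,g_k)$, $(x_l,g_l)$, $(z,v)$ and drop the two terms containing $v$, which are nonnegative:
$$\big[\langle g_k,x_l-x_k\rangle+\kappa\langle g_k,z-x_k\rangle\big]+\kappa\big[\langle g_l,x_k-x_l\rangle+\kappa^{-1}\langle g_l,z-x_l\rangle\big]\le0 .$$
For $0\le k,l\le m$ define
$$\Psi(k,l)=\tfrac12\|x_k-x_l\|^2+\kappa N_k+\kappa^{-1}N_l+\gamma(t_l-\kappa t_k).$$
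By (2), and because the terms in $\gamma$ cancel,
$$\frac{\Psi(k,l)-\Psi(k-1,l)}{\lambda_k}+\kappa\,\frac{\Psi(k,l)-\Psi(k,l-1)}{\lambda_l}\le0 .$$
Thus $\Psi(k,l)\le\max\{\Psi(k-1,l),\Psi(k,l-1)\}$.

Let $M_1$ and $M_2$ be the maxima of $\Psi$ on the triangles $\{k\ge l\}$ and $\{k\le l\}$. Lowering one index at a time, we see that $M_1$ is attained on the diagonal or at a point $(k,0)$. Likewise $M_2$ is attained on the diagonal or at a point $(0,l)$.

**Step 2. One maximum is attained on the diagonal.** Otherwise $M_1=\Psi(k,0)$ and $M_2=\Psi(0,l)$ for some $k,l$. By (3),
$$M_1\le\Psi(k,m)+(1+\kappa^{-1})R\delta-\gamma T\le M_2+3R\delta-\gamma T,$$
$$M_2\le\Psi(m,l)+(1+\kappa)R\delta+\kappa\gamma T<M_1+2R\delta+\kappa\gamma T .$$
Adding gives $(1-\kappa)\gamma T<5R\delta$, contrary to the choice of $\gamma$.

**Step 3. Conclusion.** Choose a triangle whose maximum is attained at a point $(j,j)$. It contains a pair $(k,l)$ with $\|x_k-x_l\|=\Delta$. From $\Psi(k,l)\le\Psi(j,j)$ we get
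$$\tfrac12\Delta^2\le(\kappa+\kappa^{-1})R\delta+2\gamma T\le\Big(3+\frac{10}{1-\kappa}\Big)R\delta .$$
Letting $R\downarrow\Delta$ and $\delta\downarrow\|x_0-x_m\|$ gives $\Delta\le\big(6+\frac{20}{1-\kappa}\big)\|x_0-x_m\|$.

For general $\kappa$, apply this with $(1+\kappa)/2$ in place of $\kappa$. The constant becomes $6+40\Gamma\le46\Gamma$. ∎

## 4. Length of perturbed trajectories and proximal sequences

From now on $H=\mathbb R^d$, with closed unit ball $\mathbb B$. For a finite list of points put
$$w(x_0,\dots,x_m)=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\max_k\langle\xi,x_k\rangle\,d\xi .$$
This is a multiple of the mean width. It vanishes on a single point and does not decrease when a point is added. It changes by at most $\delta$ when each point moves by at most $\delta$. In particular $0\le w\le\operatorname{diam}$.

**Lemma 4.1.** *Let $E\subset\mathbb B$ have volume at least $\vartheta\operatorname{vol}\mathbb B$, and let $\beta\ge0$. If $\langle\xi,x_0-x_k\rangle\ge\beta$ for all $\xi\in E$ and $k\ge1$, then*
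$$w(x_0,\dots,x_m)-w(x_1,\dots,x_m)\ge\vartheta\beta .$$

*Proof.* The difference of the integrands is nonnegative, and is at least $\beta$ on $E$. ∎

Define the constants
$$\Lambda=50\Gamma,\qquad\alpha=(1+2\Lambda)^{-(d+1)},\qquad M=\Lambda(4/\alpha)^{d+1},\qquad C=M\Lambda+M+1 .$$
They depend only on $d$ and $\kappa$, and $C\le(202\Gamma)^{(d+1)^2+2}$.

**Lemma 4.2.** *If $A$ satisfies $(T_\kappa)$, then every proximal sequence with $m\ge1$ satisfies*
$$\|x_0-x_1\|\le M\big[w(x_0,\dots,x_m)-w(x_1,\dots,x_m)\big].$$

*Proof.* Put $y_k=x_0-x_k$. We may assume $y_1\ne0$. By Theorem 3.1, $\|y_k\|\ge\|y_1\|/\Lambda$ for all $k\ge1$. Write $\hat y_k=y_k/\|y_k\|$.

Fix $k\ge1$. Theorem 3.1 allows us to apply Lemma 2.2 to $x_0,\dots,x_k$ with $R=\Lambda\|y_k\|$. For $i\le k$, the inequality $\|x_i-z\|\le\|x_0-z\|$ means that $\langle x_0-z,y_i\rangle\ge\frac12\|y_i\|^2$. So $a_k=(x_0-z)/R$ satisfies
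$$\|a_k\|\le1,\qquad\langle a_k,\hat y_i\rangle\ge0\quad(1\le i\le k),\qquad\langle a_k,\hat y_k\rangle\ge\frac1{2\Lambda}. \tag{4}$$

Let $p$ be the point of least norm in the convex hull of the $\hat y_k$. By Carathéodory's theorem it is a convex combination $\sum_{i=1}^nc_i\hat y_{k_i}$, with $k_1<\dots<k_n$ and $n\le d+1$. Testing against $a_{k_i}$ and using (4),
$$\|p\|\ge\frac{c_i}{2\Lambda}-\sum_{j>i}c_j .$$
Hence $s_i=\|p\|+\sum_{j\ge i}c_j$ satisfies $s_i\le(1+2\Lambda)s_{i+1}$. Since $s_1\ge1$ and $s_{n+1}=\|p\|$, we get $\|p\|\ge\alpha$.

By minimality of $p$, the unit vector $\nu=p/\|p\|$ satisfies $\langle\nu,\hat y_k\rangle\ge\alpha$ for all $k$. For $\xi$ in the ball of centre $\nu/2$ and radius $\alpha/4$ it follows that
$$\langle\xi,y_k\rangle\ge\frac\alpha4\|y_k\|\ge\frac{\alpha}{4\Lambda}\|y_1\| .$$
Apply Lemma 4.1 with $\vartheta=(\alpha/4)^d$. ∎

**Theorem 4.3.** *Let $A$ be a maximal monotone operator on $\mathbb R^d$ satisfying $(T_\kappa)$ with $\kappa<1$.*

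(i) *If $x_k=J_{\lambda_k}(x_{k-1}+e_k)$, with arbitrary $\lambda_k>0$ and $e_k\in\mathbb R^d$, then*
$$\sum_{k=1}^m\|x_k-x_{k-1}\|\le C\Big(\|x_m-x_0\|+\sum_{k=1}^m\|e_k\|\Big).$$

(ii) *If $f\in L^1(0,T;\mathbb R^d)$ and $u$ is an absolutely continuous solution of $\dot u+Au\ni f$, then*
$$\int_0^T\|\dot u\|\,dt\le C\Big(\|u(T)-u(0)\|+\int_0^T\|f\|\,dt\Big).$$

*Proof.* Let $W_k(x)$ be $M$ times the value of $w$ on the exact proximal sequence that starts at $x$ and uses the steps $\lambda_{k+1},\dots,\lambda_m$. Then $W_m=0$. Each $W_k$ is $M$-Lipschitz, because resolvents are nonexpansive. Lemma 4.2 gives
$$\|x_{k-1}+e_k-x_k\|\le W_{k-1}(x_{k-1}+e_k)-W_k(x_k),$$
and therefore
$$\|x_k-x_{k-1}\|\le W_{k-1}(x_{k-1})-W_k(x_k)+(M+1)\|e_k\|. \tag{5}$$
The exact sequence from $x_0$ ends within distance $\sum_k\|e_k\|$ of $x_m$. By Theorem 3.1,
$$W_0(x_0)\le M\Lambda\Big(\|x_m-x_0\|+\sum_k\|e_k\|\Big).$$
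Summing (5) proves (i).

For (ii), apply (i) to the scheme in (F3). Total variation is lower semicontinuous under uniform convergence, so the estimate passes to the limit. ∎

No equilibrium was assumed to exist. When one does, the estimate can be expressed through a single function.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, let $S\ne\emptyset$. There is an $M$-Lipschitz function $W:\mathbb R^d\to\mathbb R$ such that $\operatorname{dist}(\cdot,S)\le W\le M\operatorname{dist}(\cdot,S)$ and*
$$W(J_\lambda x)+\|x-J_\lambda x\|\le W(x),\qquad\forall x\in\mathbb R^d,\ \lambda>0. \tag{6}$$
*Moreover, every solution of $\dot u+Au\ni f$ with $f\in L^1(0,T;\mathbb R^d)$ satisfies*
$$W(u(T))+\int_0^T\|\dot u\|\,dt\le W(u(0))+(M+1)\int_0^T\|f\|\,dt. \tag{7}$$

*Proof.* Let $W(x)$ be the supremum of $Mw(x_0,\dots,x_m)$ over all proximal sequences with $x_0=x$. For fixed steps this quantity is nonnegative, $M$-Lipschitz in $x$, and zero on $S$. Hence $W$ has the same properties.

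Placing $x$ in front of a sequence that starts at $J_\lambda x$, we obtain (6) from Lemma 4.2. Letting $\lambda\to\infty$ in (6) gives $W\ge\operatorname{dist}(\cdot,S)$. Finally, (6) yields (5) with $W$ in place of $W_{k-1}$ and $W_k$. Summation and (F3) give (7). ∎

Thus, when $S\neq\emptyset$, trajectories with integrable forcing and proximal sequences with summable errors have finite length.

**Remark 2.** Relative errors $\|e_k\|\le\|x_k-x_{k-1}\|/(2M+2)$ can be absorbed in the left side of (5). The total length is then at most $2W(x_0)$.

For example, let $B$ be $\ell$-Lipschitz on $K$, and let $A=B+N_K$ satisfy the assumptions of Theorem 4.4. The projection method $x_k=P_K(x_{k-1}-\lambda_kBx_{k-1})$ has errors $e_k=\lambda_k(Bx_k-Bx_{k-1})$. It therefore has finite length whenever $\lambda_k\ell\le1/(2M+2)$.

## 5. Growth of the length constant

For unperturbed trajectories the constant can be greatly reduced. The first lemma controls the length travelled while the speed halves.

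**Lemma 5.1.** *Let $A$ satisfy $(T_\kappa)$ and let $\dot u+Au\ni0$ on $[0,\infty)$. Suppose that, almost everywhere, $\|\dot u\|\le\mu$ on $[a,\infty)$, $\|\dot u\|\ge\mu/2$ on $[a,b]$, and $\|\dot u\|\le\mu/4$ on $[s',\infty)$. Then for every $s\le a$,*
$$\mu(b-a)\le432\,\Gamma\,\|u(s)-u(s')\| .$$

*Proof.* Let $T=b-a>0$. For $h>0$ put
$$P(t,h)=\langle\dot u(t+h),u(t+h)-u(t)\rangle,\qquad E(t,h)=-\tfrac12\partial_t\|u(t+h)-u(t)\|^2\ge0 .$$
Take the points $u(t),u(t+2h),u(t+h)$ in this order, with $g=-\dot u$. For almost every $t$,
$$\Sigma^+=P(t,h)+P(t+h,h)-P(t,2h)-E(t,2h),$$
$$\mathcal E=E(t,h)+E(t+h,h)+E(t,2h).$$
So (1) gives $P(t,h)+P(t+h,h)-P(t,2h)\le\Gamma\mathcal E$.

Integrate over $t\in[a,b]$ and write $\psi(h)=\int_a^bP(t,h)\,dt$. The integral of $\mathcal E$ is at most $3\mu^2h^2$. Since $|P(t,h)|\le\mu^2h$ for $t\ge a$, the integral of $P(t+h,h)$ differs from $\psi(h)$ by at most $2\mu^2h^2$. Consequently
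$$\frac{\psi(h)}h-\frac{\psi(2h)}{2h}\le\frac52\,\Gamma\mu^2h .$$
By continuity of translations in $L^2$, $\psi(h)/h\to\int_a^b\|\dot u\|^2\ge T\mu^2/4$ as $h\to0$. Summing the last inequality at $h/2,h/4,\dots$ gives
$$\frac{\psi(h)}h\ge\mu^2\Big(\frac T4-\frac52\Gamma h\Big)\ge\frac{\mu^2T}9\qquad\text{for }0<h\le h_0:=\frac T{18\Gamma}.$$

By Fubini's theorem, $\int_0^{h_0}\psi=\frac12\int_a^b\|u(t+h_0)-u(t)\|^2dt$. Hence $\|u(t+h_0)-u(t)\|\ge\mu h_0/3$ for some $t\in[a,b]$. Using (F4) twice,
$$\frac{\mu h_0}3\le\|u(s+h_0)-u(s)\|\le2\|u(s)-u(s')\|+\frac{\mu h_0}4 .$$
This is the claimed inequality. ∎

**Lemma 5.2.** *Let $\eta=1/(4D)$, and let $q_0,\dots,q_m\in\mathbb R^D$ satisfy*
$$\|q_j-q_k\|\le\|q_i-q_k\|+\eta\|q_i-q_j\|\qquad(i<j<k).$$
*Then $\sum_j\|q_j-q_{j-1}\|\le c_D\operatorname{diam}\{q_0,\dots,q_m\}$, where $c_D=18\sqrt D\,12^D$.*

*Proof.* We use $w$ and $\mathbb B$ in $\mathbb R^D$. The hypothesis passes to tails, so it suffices to prove
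$$\|q_0-q_1\|\le c_D\big[w(q_0,\dots,q_m)-w(q_1,\dots,q_m)\big].$$
Put $y_k=q_0-q_k$ and assume $y_1\ne0$. The hypothesis gives $\|y_1\|\le2\|y_k\|+\eta\|y_1\|$, so $\|y_k\|\ge\|y_1\|/3$. Squaring the hypothesis shows that the unit vectors $\hat y_k$ have pairwise inner products at least $-\eta$. Hence a nonnegative combination $a=\sum_ia_i\hat y_{k_i}$ with at most $n$ terms satisfies
$$\|a\|^2\ge\Big(\frac1n-\eta\Big)\Big(\sum_ia_i\Big)^2. \tag{8}$$

We use Carathéodory's theorem twice. By (8) with $n=D+1$, the convex hull of the $\hat y_k$ is at distance at least $\sqrt\eta$ from $0$. So there is a unit vector $\nu$ with $\langle\nu,\hat y_k\rangle\ge\sqrt\eta$ for all $k$. By (8) with $n=D$, any two elements of the convex cone $\mathcal C$ generated by the $\hat y_k$ satisfy
$$\langle a,b\rangle\ge-\eta\Big(\sum_ia_i\Big)\Big(\sum_ib_i\Big)\ge-\tfrac13\|a\|\|b\| .$$

Let $\mathcal C^*=\{\xi:\langle\xi,\hat y_k\rangle\ge0\ \forall k\}$. Moreau's decomposition writes any $x$ as $\xi-a$, with $\xi\in\mathcal C^*$ and $a\in\mathcal C$ orthogonal. If $x\in\mathcal C$, then $\|a\|^2=-\langle x,a\rangle\le\frac13\|x\|\|a\|$.

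Start from $x\in\mathbb B$ and decompose the remainders repeatedly. This gives $x=\xi_0-\xi_1+\xi_2-\cdots$, with $\xi_i\in\mathcal C^*$, $\|\xi_0\|\le1$ and $\|\xi_i\|\le3^{1-i}$ for $i\ge1$. Thus $\mathbb B\subset V-V$, where $V=\mathcal C^*\cap2\mathbb B$.

The Rogers–Shephard inequality [17] states that $\operatorname{vol}(V-V)\le\binom{2D}{D}\operatorname{vol}V\le4^D\operatorname{vol}V$. So $(\nu+V)/3\subset\mathbb B$ has volume at least $12^{-D}\operatorname{vol}\mathbb B$. On this set $\langle\xi,y_k\rangle\ge\sqrt\eta\,\|y_1\|/9$, and Lemma 4.1 concludes. ∎

**Theorem 5.3.** *There is an absolute constant $c$ with the following property. If $A$ is maximal monotone on $\mathbb R^d$, satisfies $(T_\kappa)$ with $\kappa<1$ and has a zero, then every solution of $\dot u+Au\ni0$ satisfies*
$$\int_0^\infty\|\dot u\|\,dt\le c^{\,d}\,\Gamma\log(2\Gamma)\operatorname{dist}(u(0),S).$$

*Proof.* By (F4) and lower semicontinuity of length, we may assume $u(0)\in\operatorname{dom}A\setminus S$. The length $L$ is finite by Theorem 4.4, so the speed $\mu(t)$ tends to $0$. Put
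$$\mu_n=2^{-n}\mu(0),\qquad t_n=\min\{t:\mu(t)\le\mu_n\}.$$
Fix an integer $N\ge1$. Let $p_j=u(t_{jN})$, and let $s_j$ be the length of $u$ on $[0,t_{jN}]$.

**Step 1. Reduction to the points $p_j$.** For $jN\le n<(j+1)N$, Lemma 5.1 gives $\mu_n(t_{n+1}-t_n)\le432\Gamma\|p_j-p_{j+2}\|$. Therefore
$$L\le864\,\Gamma N\sum_j\|p_{j+1}-p_j\| . \tag{9}$$

**Step 2. A lift to dimension $D=d+1$.** Let $i<j<k$. The set $Ap_k$ contains a vector of norm at most $\mu_{kN}$. By monotonicity, $\frac d{dt}\|u(t)-p_k\|\le\mu_{kN}$ almost everywhere. For $t<t_{jN}$ this bound is at most $2^{-N}\mu(t)$. Hence
$$\|p_j-p_k\|\le\|p_i-p_k\|+2^{-N}(s_j-s_i).$$
Since $(s_j)$ is nondecreasing, the points $q_j=(p_j,\,4D\,2^{-N}s_j)\in\mathbb R^D$ satisfy the hypothesis of Lemma 5.2.

**Step 3. Choice of $N$.** The trajectory has diameter at most $2\operatorname{dist}(u(0),S)$. So (9) and Lemma 5.2 give
$$L\le864\,\Gamma Nc_D\big(2\operatorname{dist}(u(0),S)+4D\,2^{-N}L\big).$$
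Let $N$ be the least positive integer with $2^N\ge6912\,\Gamma Dc_DN$. Then $N=O(d+\log\Gamma)$ and $L\le3456\,\Gamma Nc_D\operatorname{dist}(u(0),S)$. ∎

## 6. Necessity of the three-point condition

For a symmetric positive definite matrix $Q$ and a vector $v\in\operatorname{ran}A$, consider
$$Q\dot u+Au\ni v. \tag{10}$$
This is the flow of $Q^{-1}(A-v)$, which is maximal monotone for the inner product $\langle Q\cdot,\cdot\rangle$. Computed in that inner product, its sums $\Sigma^\pm$ are those of $A$.

Let $\mathcal L(A)\in[0,\infty]$ be the least constant such that
$$\int_0^\infty\|\dot u\|_Q\,dt\le\mathcal L(A)\operatorname{dist}_Q\big(u(0),A^{-1}v\big)$$
for all $Q$, all $v$ and all solutions of (10).

We pass from $\mathcal L(A)<\infty$ to $(T_\kappa)$ through an infinitesimal condition. For $0<\tau\le1$, say that $A$ satisfies $(I_\tau)$ if every map $(X,G)$ from an open subset of $\mathbb R^2$ into the graph of $A$ satisfies
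$$\tau\,|\langle G_1,X_2\rangle-\langle G_2,X_1\rangle|\le\langle G_1,X_1\rangle+\langle G_2,X_2\rangle \tag{11}$$
wherever it is differentiable. Here subscripts denote partial derivatives.

**Lemma 6.1.** *If $\mathcal L=\mathcal L(A)<\infty$, then $A$ satisfies $(I_\tau)$ with $\tau=1/(2\mathcal L+2)$.*

*Proof.* After translations, assume that $(X,G)$ is differentiable at $0$ and $X(0)=G(0)=0$. Let $a=DX(0)$, $b=DG(0)$ and $B=a^{\mathsf T}b$. By monotonicity, the symmetric part of the $2\times2$ matrix $B$ is positive semidefinite. Put $\sigma=\operatorname{tr}B$ and $\beta=\frac12|B_{12}-B_{21}|$. We must show that $\beta\le(\mathcal L+1)\sigma$.

We may assume $\beta>\sigma$. Then $B$ is invertible. Let $q=bB^{-1}$, so that $a^{\mathsf T}q=I$. Put $Q=qq^{\mathsf T}+\Pi$, where $\Pi$ is the orthogonal projection onto $(\operatorname{ran}a)^\perp$. This matrix is positive definite, with $Qa=q$ and $a^{\mathsf T}Qa=I$.

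Let $\dot\xi=-B\xi$ with $|\xi(0)|=1$. Then $|\xi|\le1$ and $Qa\dot\xi+b\xi=0$. For small $s>0$, let $u_s$ solve $Q\dot u_s+Au_s\ni0$ with $u_s(0)=X(s\xi(0))$. By (F4), $u_s$ and $\dot u_s$ are $O(s)$ uniformly in time. Differentiability at $0$ and monotonicity give, uniformly in time,
$$\frac d{dt}\tfrac12\|u_s-sa\xi\|_Q^2=\big\langle Q\dot u_s+G(s\xi),\,u_s-X(s\xi)\big\rangle+o(s^2)\le o(s^2).$$
Hence $u_s/s\to a\xi$ locally uniformly. Lower semicontinuity of length yields $\int_0^\infty|\dot\xi|\,dt\le\mathcal L$.

On the other hand, $|\dot\xi|\ge(\beta-\sigma)|\xi|\ge(\beta-\sigma)e^{-\sigma t}$. Thus $\beta-\sigma\le\mathcal L\sigma$. ∎

**Lemma 6.2.** *If $A$ satisfies $(I_\tau)$, then it satisfies $(T_\kappa)$ with $\kappa=(9-\tau)/(9+\tau)$. For this value, $\Gamma\le5/\tau$.*

*Proof.* **Step 1. Reduction to a Lipschitz map.** The Yosida approximation $A_\lambda=(I-J_\lambda)/\lambda$ is monotone and Lipschitz. If $G=A_\lambda X$, then $(X-\lambda G,G)$ takes values in the graph of $A$. Replacing $X-\lambda G$ by $X$ leaves the left side of (11) unchanged and does not decrease the right side. So $A_\lambda$ satisfies $(I_\tau)$.

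Since $A_\lambda(x+\lambda g)=g$ for $g\in Ax$, condition $(T_\kappa)$ passes from $A_\lambda$ to $A$ as $\lambda\to0$. We may therefore assume that $A$ is a Lipschitz map on $\mathbb R^d$.

**Step 2. A harmonic disc.** Fix $x_0,x_1,x_2$ and let $g_j=Ax_j$. On the unit circle, let $\bar x$ and $\bar g$ equal $x_j$ and $g_j$ on the arc of length $2\pi/3$ centred at the angle $2\pi j/3$. With $\omega=e^{2\pi i/3}$, the Fourier coefficients of $\bar x$ are
$$\hat x(n)=\frac{\sin(n\pi/3)}{n\pi}\sum_j\omega^{-nj}x_j\qquad(n\ne0),$$
and similarly for $\bar g$. Put $\ell_n=|n|-i\tau n$ and
$$X(re^{i\phi})=\sum_{n\in\mathbb Z}\frac{\hat x(n)}{1+\ell_n}\,r^{|n|}e^{in\phi}.$$
This map is harmonic in the unit disc, takes values in $\mathbb R^d$ and belongs to $H^1$. It satisfies $\partial_rX-\tau\partial_\phi X=\bar x-X$ in $L^2$ of the circle.

The map $G=A\circ X$ belongs to $H^1$, and its trace is $A$ applied to the trace of $X$. It is locally Lipschitz in the disc, so (11) holds almost everywhere. Apply Green's formula to the partial sums of $X$ and pass to the limit:
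$$0\le\iint\big[\langle G_1,X_1\rangle+\langle G_2,X_2\rangle-\tau\langle G_1,X_2\rangle+\tau\langle G_2,X_1\rangle\big]=\int_0^{2\pi}\langle G,\bar x-X\rangle\,d\phi .$$
By monotonicity, $\langle G,\bar x-X\rangle\le\langle\bar g,\bar x-X\rangle$ on the circle. Hence
$$\int_0^{2\pi}\langle\bar g,\bar x-X\rangle\,d\phi\ge0 .$$

**Step 3. Evaluation.** By Parseval's identity and $1+\omega+\bar\omega=0$, the last inequality becomes
$$\operatorname{Re}\big[\zeta\,(\bar\omega\Sigma^++\omega\Sigma^-)\big]\ge0,\qquad\zeta=\sum_{n\equiv1\ (\mathrm{mod}\ 3)}\frac1{n^2}\,\frac{\ell_n}{1+\ell_n}.$$
Equivalently,
$$\sqrt3\,(-\operatorname{Im}\zeta)(\Sigma^+-\Sigma^-)\le(\operatorname{Re}\zeta)\,\mathcal E .$$
We have $\operatorname{Re}\zeta\le\sum_{n\ge1}n^{-2}<2$. Also
$$-\operatorname{Im}\zeta=\tau\sum_{n=1,-2,4,-5,\dots}\frac1{n\,|1+\ell_n|^2}\ge\tau\Big(\frac15-\frac1{18}\Big)>\frac\tau7,$$
because the series alternates and its terms decrease in modulus. It follows that $\tau(\Sigma^+-\Sigma^-)\le9\mathcal E$, that is, $(9+\tau)\Sigma^++(9-\tau)\Sigma^-\le0$. ∎

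**Theorem 6.3.** *A maximal monotone operator $A$ on $\mathbb R^d$ has $\mathcal L(A)<\infty$ if and only if it satisfies $(T_\kappa)$ for some $\kappa\in[0,1)$. For the least such $\kappa$,*
$$\frac\Gamma{10}-1\le\mathcal L(A)\le c^{\,d}\,\Gamma\log(2\Gamma).$$

*Proof.* For sufficiency and the upper bound, apply Theorem 5.3 to $Q^{-1}(A-v)$ in the inner product $\langle Q\cdot,\cdot\rangle$. Necessity and the lower bound follow from Lemmas 6.1 and 6.2. ∎

**Remark 3.** Necessity requires uniformity in $Q$. The monotone map $(x_1,x_2)\mapsto(x_1+x_2,-x_1)$ has exponentially decaying trajectories, and so obeys a length bound for $Q=I$. The triples $(0,0),(s,0),(0,1)$ with small $s$ of either sign violate every $(T_\kappa)$ with $\kappa<1$.

We have not determined whether the logarithm in Theorem 6.3 is needed, nor the best dependence on $d$.

**Example 6.4 (Saddle points).** Let $L(x,y)$ be a $C^2$ convex-concave function on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. Suppose that for some $\tau\in(0,1]$, at every point and for all $\xi,\eta$,
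$$2\tau\,|\langle L_{xy}\eta,\xi\rangle|\le\langle L_{xx}\xi,\xi\rangle-\langle L_{yy}\eta,\eta\rangle .$$
The Hessians may degenerate.

For the operator $(L_x,-L_y)$ and $X_i=(\xi_i,\eta_i)$, the left side of (11) is $2\tau|\langle L_{xy}\eta_1,\xi_2\rangle-\langle L_{xy}\eta_2,\xi_1\rangle|$. So $(I_\tau)$ holds, and Lemma 6.2 gives $(T_\kappa)$. Adding a normal cone preserves this condition. Hence the projected descent-ascent flow on a product of closed convex sets has finite length whenever a saddle point exists there.

## 7. Finite length of the Tikhonov dynamics and algorithms

In operator form, the system and the two algorithms of [3] are
$$\dot u+Au+\varepsilon(t)u\ni0, \tag{12}$$
$$x_{n+1}=J_{\lambda_n}(x_n-\lambda_n\varepsilon_nx_{n+1}), \tag{ProxPA}$$
$$x_{n+1}=J_{\lambda_n}(x_n-\lambda_n\varepsilon_nx_n),\qquad\lambda_n\varepsilon_n\le1. \tag{DProxA}$$
The controls are positive, and $\varepsilon$ is locally integrable.

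**Theorem 7.1.** *Let $A$ be maximal monotone on $\mathbb R^d$, satisfy $(T_\kappa)$ with $\kappa<1$, and have a zero. Put $x^*=P_S0$ and $\rho=\max\{\|x_0-x^*\|,\|x^*\|\}$. Every solution of (12) with $u(0)=x_0$, and both algorithms, satisfy*
$$\int_0^T\|\dot u\|\,dt\le2C\rho\Big(1+\int_0^T\varepsilon\,dt\Big),\qquad\sum_{n<m}\|x_{n+1}-x_n\|\le2C\rho\Big(1+\sum_{n<m}\lambda_n\varepsilon_n\Big).$$

*Proof.* The ball of centre $x^*$ and radius $\rho$ contains $0$ and $x_0$. The trajectory stays in it, since
$$\frac d{dt}\tfrac12\|u-x^*\|^2\le\varepsilon\|u-x^*\|\big(\|x^*\|-\|u-x^*\|\big).$$
Each step of either algorithm has the form $x_{n+1}=J_{\lambda'}(\theta x_n)$, with $\lambda'>0$ and $\theta\in[0,1]$. So the iterates also stay in this ball. All norms and chords are thus at most $2\rho$. Apply Theorem 4.3, with the Tikhonov term as the perturbation. ∎

For the converse we use the following theorem of [8]; see also [3, Corollary 1]. Let $\varphi$ be proper, convex and lower semicontinuous, with a minimizer. If $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$, then every solution of (12) with $A=\partial\varphi$ converges to the minimizer of least norm.

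**Theorem 7.2.** *Suppose that $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon\,dt=\infty$. There is a Lipschitz convex function $\varphi$ on $\mathbb R^2$, with a minimizer, such that every solution of (12) with $A=\partial\varphi$ has infinite length.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge1$ put
$$p_j=r_je^{i\phi_j},\qquad\phi_j=\frac{(-1)^j}{2j},\qquad r_1=1,\qquad r_{j+1}=\frac{r_j}{\cos(1/j)} .$$
The sequence $(p_j)$ converges to some $p$. Since $|p_{j+1}-p_j|\ge\sin\frac1{2j}$, we have $\sum_j|p_{j+1}-p_j|=\infty$.

Let $K_j=\{x:\langle p_j,x-p_j\rangle\ge0\}$. For $k>j$ we have $r_k\cos(\phi_k-\phi_j)\ge r_j$, so $p_k\in K_j$. Therefore $p$ belongs to every $K_j$, and $p_j$ is the point of least norm in $K_1\cap\dots\cap K_j$.

We choose weights $c_j$ and times $T_j$ by induction, starting from $c_1=1$ and $T_0=0$. Let $u_j$ solve (12) with $u_j(0)=0$ for the function
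$$\varphi_j=\sum_{i\le j}c_i\operatorname{dist}(\cdot,K_i).$$
By the theorem quoted above, $u_j(t)\to p_j$. Choose $T_j\ge T_{j-1}+1$ with $|u_j(T_j)-p_j|\le2^{-j}$ and $\int_0^{T_j}\varepsilon\ge j$. Then put $c_{j+1}=2^{-j-1}/T_j$.

The function $\varphi=\sum_ic_i\operatorname{dist}(\cdot,K_i)$ is convex and Lipschitz, and is minimized at $p$. The convex function $\varphi-\varphi_j$ has Lipschitz constant at most $2^{-j}/T_j$. So every solution $u$ for $\varphi$ satisfies, almost everywhere,
$$\frac d{dt}|u-u_j|\le-\varepsilon|u-u_j|+\frac{2^{-j}}{T_j}.$$
It follows that $|u(T_j)-p_j|\le e^{-j}|u(0)|+2^{1-j}$. These errors are summable, and therefore $\sum_j|u(T_{j+1})-u(T_j)|=\infty$. ∎

**Corollary 1.** *Let $\varepsilon$ be positive and locally integrable, with $\varepsilon(t)\to0$. The following are equivalent.*

(a) *For every $d$, and every 3-monotone bifunction $F$ on a closed convex subset of $\mathbb R^d$ that satisfies $(H_1)$–$(H_4)$ and has an equilibrium, all solutions of (12) with $A=A^F$ have finite length.*

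(b) $\int_0^\infty\varepsilon(t)\,dt<\infty$.

*Proof.* Remark 1 and Theorem 7.1 show that (b) implies (a). If (b) fails, apply Theorem 7.2 and take $F(x,y)=\varphi(y)-\varphi(x)$. ∎
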